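# A Short Convergence Analysis of the ICP Algorithm for Smooth Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pottmann, Huang, Yang and Hu (2006) found that the ICP algorithm converges linearly in general, with a decay constant $C$ determined by an angle, the residual and two normal curvatures. We give an elementary proof. The orthogonality condition at a closest point is tested against two vectors: the first gives the formula for $C$, and the second shows that the quotients of successive errors converge. The surface needs Lipschitz second derivatives near the limiting foot points. The formula then holds for every nonterminating run which converges to a local minimizer where closest points are unique and the denominator of $C$ has no zero. A nondegenerate minimizer attracts all nearby runs, with $C<1$. For zero residual, $C=1$ exactly when the approach is tangential. The proof uses neither derivatives of the iteration map nor eigenvalues, and it does not assume that the iterates lie on smooth curves.

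**Keywords:** rigid registration, ICP algorithm, alternating projections, normal curvature, convergence analysis

## 1. Introduction

To compare a scanned object with its model, one must first move the measured points as close to the model surface as a rigid motion permits. The iterative closest point (ICP) algorithm of Besl and McKay (1992) does this by alternately finding closest points on the surface and fitting the data to them. Its local behavior is described by Proposition 7 of Pottmann et al. (2006). In general, the error decays linearly with the constant

$$C=\frac{\cos^2\phi}{(1-d\kappa_M)(1-d\kappa_D)}. \tag{1}$$

Here $d$ is the residual, $\phi$ is the angle between the directions in which the data and their closest points approach their limits, and $\kappa_M,\kappa_D$ are normal curvatures in these directions. A tangential approach with $d=0$ gives $C=1$, and exact tangency requires a surface which can slide in itself. This theorem is our subject. We do not treat the Newton-type methods of the same paper.

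*Previous Work.* Pottmann et al. view ICP as a double projection between two manifolds. They obtain (1) by supposing that the iterates converge along two smooth curves and linearizing the orthogonality conditions on these curves. We adopt their geometric picture and the linearization. Such curves, however, need not exist for a double projection. For two suitable planes in $\mathbb R^4$ the iterates have coordinates $(\lambda^j,\nu^j)$ with $\lambda^2<\nu<\lambda<1$, and they follow no regular $C^2$ arc through the origin. The derivation also leaves open when $C<1$.

The standard rigorous approach to alternating minimization is to show that both steps are differentiable maps, to compute the Jacobian of their composition, and to bound its spectral radius; see Bezdek et al. (1987). This bounds the rate, and a further asymptotic argument is needed to find the rate of an individual run. For intersecting manifolds, bounds in terms of an angle are due to Lewis and Malick (2008) and Andersson and Carlsson (2013). Bounds which avoid Jacobians were given for intersecting sets by Lewis et al. (2009) and Drusvyatskiy et al. (2015), and for convex objectives by Gao (2026). Ochiai et al. (2021) compute exact rates for certain tangential intersections.

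*Contributions and Outline.* We replace the curves, the Jacobian and the spectral analysis by two substitutions into one equation, Eq. (10) below. Zero residual, nonzero residual and tangential approach are covered by the same argument. The second substitution adapts a classical idea, the monotonicity of Schwarz quotients in the power method (see Collatz, 1949).

Section 2 collects the kinematics. Section 3 states the assumptions, which give a precise meaning to "in general", and expands the squared distance. Section 4 contains the proof and ends with the full statement, Proposition 3. Section 5 gives an example of tangential approach.

## 2. Kinematics in the Space of Point Clouds

*Two Sets of Clouds.* A cloud $X=(\mathbf x_1,\dots,\mathbf x_N)$ is a point of $\mathbb R^{3N}$, with the usual inner product and norm $|X|^2=\sum_i|\mathbf x_i|^2$. This is the error measure of Pottmann et al. We assume that the data points are not collinear. Their images under all rigid motions then form a closed, smooth, 6-dimensional submanifold $M$. The model is a nonempty closed set $\Phi\subset\mathbb R^3$, and $D=\Phi^N$ is the set of clouds lying on it.

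The tangent vectors of $M$ at $X$ are the tuples $(\mathbf v(\mathbf x_1),\dots,\mathbf v(\mathbf x_N))$, where $\mathbf v(\mathbf x)=\bar{\mathbf c}+\mathbf c\times\mathbf x$ is a *velocity field*. The flow of a nonzero velocity field is called a *uniform motion*; it is a translation, rotation or helical motion.

*Fitting to Known Targets.* We need one known fact (cf. Horn, 1987): *a local minimizer of $|X-W|$ on $M$ is a global minimizer.* To see this, let $(\mathbf x_i)$ be the local minimizer, with its barycenter as origin, and let $\bar{\mathbf w}$ be the barycenter of $W$. For a rotation $R$ and a translation $\mathbf a$,

$$\sum_i|R\mathbf x_i+\mathbf a-\mathbf w_i|^2=N|\mathbf a-\bar{\mathbf w}|^2+\sum_i|R\mathbf x_i-\mathbf w_i+\bar{\mathbf w}|^2 .$$

The variables separate, and the first term is convex. For rotations through an angle $\theta$ about a fixed axis, the second term has the form $A+B\cos(\theta-\theta_0)$, so its local minimum at $\theta=0$ is global. Since every rotation has an axis, the claim follows.

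## 3. Problem Formulation and the Expansion of the Squared Distance

Registration minimizes $F(X)=\operatorname{dist}^2(X,D)$ over $X\in M$. Let $X^*$ be a local minimizer, let $Y^*\in D$ be closest to it, and put $d=|X^*-Y^*|$. Throughout, $\Phi$ is *smooth* near each $\mathbf y_i^*$. By this we mean that it is an embedded surface without boundary there, with locally Lipschitz second derivatives. Class $C^3$ suffices.

*Regular and Nondegenerate Minimizers.* We call $X^*$ *regular* if, for some $\varepsilon>0$ and all $X\in M$, $Y\in D$,

$$|X-Y^*|^2\ge d^2+\varepsilon|X-X^*|^2,\qquad |Y-X^*|^2\ge d^2+\varepsilon|Y-Y^*|^2. \tag{2}$$

This asks only that closest points be unique at the limit and that (1) make sense; see Remark 2. For $d=0$ it always holds, with $\varepsilon=1$.

We call $X^*$ *nondegenerate* if the following two conditions hold.

1. No $\mathbf x_i^*$ is a cut point of $\Phi$. That is, $\mathbf y_i^*$ remains a closest point when the segment from $\mathbf y_i^*$ to $\mathbf x_i^*$ is prolonged a little beyond $\mathbf x_i^*$.
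2. For some $\mu>0$, we have $F(X)\ge d^2+\mu|X-X^*|^2$ for $X\in M$ near $X^*$. For a $C^2$ function $F$, this says that the Hessian is positive definite.

This is our reading of "in general". To see that it implies (2), take points $P,P'$ and $0<\varepsilon<1$, and put $W=P+(P'-P)/(1-\varepsilon)$. Expanding the squares gives

$$|Z-P'|^2-|P-P'|^2-\varepsilon|Z-P|^2=(1-\varepsilon)\bigl(|Z-W|^2-|P-W|^2\bigr). \tag{3}$$

(This use of prolonged normals is standard; cf. Federer, 1959.) Take $(P,P')=(Y^*,X^*)$ and $\varepsilon$ small. By condition 1 the right side is nonnegative on $D$, which is the second inequality of (2).

Now take $(P,P')=(X^*,Y^*)$ and $\varepsilon\le\mu$. Since $|X-Y^*|^2\ge F(X)$, condition 2 makes the left side nonnegative on $M$ near $X^*$. Thus $X^*$ is locally closest to $W$, and by Section 2 it is globally closest. This is the first inequality, and we have shown:

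**Proposition 1.** *Nondegenerate minimizers and minimizers with zero residual are regular.*

*The Expansion.* Let $T_M,T_D$ be the tangent spaces at $X^*,Y^*$. Parameterize the two manifolds locally by $s\in T_M$ and $t\in T_D$, so that

$$X(s)=X^*+s+\tfrac12h_M(s,s)+O(|s|^3),\qquad Y(t)=Y^*+t+\tfrac12h_D(t,t)+O(|t|^3).$$

Write $Y^*-X^*=d\,n$, where $n$ is a unit vector, or $n=0$ if $d=0$. Each of $X^*,Y^*$ is locally closest to the other, so $n$ is orthogonal to both tangent spaces. The normal curvatures with respect to $n$ and $-n$ are

$$\kappa_M(s)=n\cdot h_M(s,s)/|s|^2,\qquad \kappa_D(t)=-n\cdot h_D(t,t)/|t|^2 .$$

We define a quadratic form on each tangent space by

$$\|s\|^2=(1-d\kappa_M(s))\,|s|^2,\qquad \|t\|^2=(1-d\kappa_D(t))\,|t|^2. \tag{4}$$

Taylor's formula then reads

$$|X(s)-Y(t)|^2=d^2+\|s\|^2+\|t\|^2-2\,s\cdot t+r(s,t), \tag{5}$$

with $r=O(|s|^3+|t|^3)$ and $\nabla r=O(|s|^2+|t|^2)$.

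From now on $X^*$ is regular. Setting $t=0$ or $s=0$ in (5) and using (2), we see that both forms (4) are positive definite. We denote their inner products by $\langle\cdot,\cdot\rangle$, while the dot remains the Euclidean product. If $\phi$ is the Euclidean angle between $s$ and $t$, then

$$C(s,t):=\left(\frac{s\cdot t}{\|s\|\,\|t\|}\right)^2=\frac{\cos^2\phi}{(1-d\kappa_M(s))(1-d\kappa_D(t))}. \tag{6}$$

Thus (5) is a law of cosines, and (1) is the square of its cosine.

Let $\rho$ be the maximum of $s\cdot t$ subject to $\|s\|=\|t\|=1$. The left side of (5) is at least $F(X(s))\ge d^2$. Hence the quadratic part of (5) is nonnegative, and in the nondegenerate case it is at least $\mu|s|^2$. At a maximizing pair it equals $2-2\rho$. Therefore

$$\rho\le1,\qquad\text{and }\rho<1\text{ if }X^*\text{ is nondegenerate}. \tag{7}$$

## 4. The ICP Algorithm

A *run* of ICP starts at $X_0\in M$ and repeats two steps, with ties broken arbitrarily.

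1. Choose $Y_j\in D$ closest to $X_j$.
2. Choose $X_{j+1}\in M$ closest to $Y_j$.

We treat both steps at once. Write $Z_0,Z_1,Z_2,\dots$ for $X_0,Y_0,X_1,\dots$. Let $(Z_k^*,T_k)$ be $(X^*,T_M)$ for even $k$ and $(Y^*,T_D)$ for odd $k$, and put $E_k=Z_k-Z_k^*$.

### 4.1. The Error Quotients Converge

The point $Z_{k+1}$ is at least as close to $Z_k$ as $Z_{k+1}^*$ is. Expanding this inequality and applying (2), we get

$$2E_k\cdot E_{k+1}\ \ge\ |Z_{k+1}-Z_k^*|^2-d^2\ \ge\ \varepsilon|E_{k+1}|^2,$$

and hence

$$|E_{k+1}|\le(2/\varepsilon)\,|E_k|. \tag{8}$$

If one error vanishes, so do all later ones, and we say that the run *terminates*. We exclude this case.

If $E_k$ is small, then by (8) both $Z_k$ and $Z_{k+1}$ lie in the parameterized neighborhoods. Let $p_k\in T_k$ be the parameter of $Z_k$, so that $E_k=p_k+O(|p_k|^2)$, and put

$$a_k=\|p_k\|,\qquad u_k=p_k/a_k,\qquad q_k=a_{k+1}/a_k. \tag{9}$$

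By (8), $a_{k+1}=O(a_k)$. Here and below the constants are independent of $k$ and of the run.

Since $Z_{k+1}$ is closest to $Z_k$, the derivative of (5) with respect to the parameter $p_{k+1}$ vanishes. Dividing by $2a_k$, we obtain

$$\boxed{\,q_k\,\langle u_{k+1},w\rangle=u_k\cdot w+O(a_k)\quad\text{for all }w\in T_{k+1}\text{ with }\|w\|=1.\,} \tag{10}$$

*First Substitution.* The choice $w=u_{k+1}$ gives

$$q_k=u_k\cdot u_{k+1}+O(a_k). \tag{11}$$

If $\rho<1$, then $q_k\le(1+\rho)/2$ whenever $a_k$ is small enough. By induction, *every run starting sufficiently near a nondegenerate minimizer converges to it.*

*Second Substitution.* Now consider any nonterminating run which converges to $X^*$, where $\rho=1$ is allowed. Apply (10) at index $k+1$ with $w=u_k$, and compare with (11):

$$q_{k+1}\,\langle u_{k+2},u_k\rangle=q_k+O(a_k). \tag{12}$$

By the Cauchy–Schwarz inequality, $q_{k+1}\ge q_k-Ka_k$ for a constant $K$.

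This near monotonicity makes $q_k$ converge to $\gamma:=\limsup q_k$. There is nothing to prove if $\gamma=0$, so let $0<\beta<\gamma$. By (11) and (7) we have $\gamma\le\rho\le1$, and thus $\beta<1$. Given a large $k$ with $q_k\le\beta$, let $m<k$ be the last index with $q_m>\beta$. The numbers $a_{m+1},\dots,a_k$ decrease with ratios at most $\beta$, so

$$q_k\ \ge\ q_m-K\sum_{l=m}^{k-1}a_l\ \ge\ \beta-K\Bigl(a_m+\frac{a_{m+1}}{1-\beta}\Bigr).$$

Infinitely many quotients exceed $\beta$, so $m\to\infty$ as $k\to\infty$. Hence $\liminf q_k\ge\beta$, and letting $\beta\to\gamma$ gives $q_k\to\gamma$.

*The Decay Constant.* The Euclidean lengths $|u_k|$ lie between two positive constants. If $\gamma>0$, then (12) gives $\langle u_{k+2},u_k\rangle\to1$, and hence $u_{k+2}-u_k\to0$. So, whether $\gamma$ is positive or zero,

$$\frac{|E_{k+2}|}{|E_k|}=(1+o(1))\;q_k\,q_{k+1}\,\frac{|u_{k+2}|}{|u_k|}\ \longrightarrow\ \gamma^2. \tag{13}$$

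Call $(s,t)$ a pair of *approach directions* if it is an accumulation point of the pairs of unit secants

$$\left(\frac{X_j-X^*}{|X_j-X^*|},\ \frac{Y_j-Y^*}{|Y_j-Y^*|}\right).$$

Such pairs exist by compactness, and they lie in $T_M\times T_D$. Along the corresponding subsequence, $(u_{2j},u_{2j+1})$ tends to $(s/\|s\|,\,t/\|t\|)$. Passing to the limit in (11) gives

$$\gamma=\frac{s\cdot t}{\|s\|\,\|t\|},\qquad\text{so}\qquad \gamma^2=C(s,t). \tag{14}$$

Equations (13) and (14) prove formula (1). If the iterates do converge along two regular $C^2$ curves, then $s$ and $t$ are their unit tangents up to sign, and $\kappa_M(s),\kappa_D(t)$ are their normal curvatures. In that case (14) is exactly Eq. (25) of Pottmann et al. (2006).

### 4.2. Conclusions on the Extreme Cases

*Superlinear Convergence.* If $\gamma=0$, the limit of (10) for even $k$ shows that $s\perp T_D$. So some nonzero velocity field has $\mathbf v(\mathbf x_i^*)$ normal to $\Phi$ at $\mathbf y_i^*$ for every $i$. In the absence of such a field, the convergence is no better than linear.

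*Tangential Approach.* Let $d=0$. Then $\gamma=\cos\phi$ by (14), so $C=1$ if and only if $\phi=0$. In that case $s=t\in T_M\cap T_D$. Thus $s$ comes from a nonzero velocity field $\mathbf v$ which is tangent to $\Phi$ at all data points.

Suppose now that $\Phi$ is smooth everywhere. Following Pottmann et al., we call the tangency *exact* if it holds at every point of $\Phi$. Then $\mathbf v$ restricts to a vector field on $\Phi$. By uniqueness for ordinary differential equations, the set of times at which a trajectory of $\mathbf v$ lies on $\Phi$ is open. It is also closed, because $\Phi$ is closed. Hence $\Phi$ is invariant under the uniform motion generated by $\mathbf v$.

If $\Phi$ is invariant under no uniform motion, it follows that the linear forms

$$(\mathbf c,\bar{\mathbf c})\mapsto\mathbf n(\mathbf y)\cdot(\bar{\mathbf c}+\mathbf c\times\mathbf y),\qquad \mathbf y\in\Phi,$$

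with $\mathbf n(\mathbf y)$ a unit surface normal, have only the trivial common zero in $\mathbb R^6$. (These are the forms used for stable sampling by Gelfand et al., 2003.) So six of them are independent, and they remain so when their six points move slightly. A cloud with a point near each of the six admits no nonzero tangent velocity field.

We have proved the following.

**Proposition 3.** *Let $X^*$ be a local minimizer of $F$ for noncollinear data, and let the closed set $\Phi$ be smooth near the points $\mathbf y_i^*$.*

*(a) If $X^*$ is regular, every nonterminating run of ICP which converges to $X^*$ satisfies*

$$\lim_{j\to\infty}\frac{|X_{j+1}-X^*|}{|X_j-X^*|}=C=\frac{\cos^2\phi}{(1-d\kappa_M(s))(1-d\kappa_D(t))}\le1$$

*for each of its pairs $(s,t)$ of approach directions. Moreover, $C>0$ unless some nonzero velocity field has $\mathbf v(\mathbf x_i^*)$ normal to $\Phi$ at $\mathbf y_i^*$ for all $i$.*

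*(b) If $X^*$ is nondegenerate, then it is regular, and every run starting sufficiently near $X^*$ converges to it. Unless the run terminates, (a) holds with $C\le\rho^2<1$. In particular, for each $C'\in(C,1)$ we have $|X_{j+1}-X^*|\le C'|X_j-X^*|$ for all large $j$.*

*(c) If $d=0$, then $X^*$ is regular and (a) holds with $C=\cos^2\phi$. The worst case $C=1$ occurs exactly for a tangential approach, $\phi=0$. It requires a nonzero velocity field tangent to $\Phi$ at all points $\mathbf x_i^*$.*

*(d) Let $\Phi$ be smooth everywhere. The tangency in (c) can be exact only if $\Phi$ is invariant under a uniform motion. If $\Phi$ has no such invariance, it contains six nonempty relatively open sets such that no zero residual minimizer with a data point in each of them is approached tangentially.*

**Remark 2** (on the scope of regularity). Condition (2) holds if and only if $X^*$ and $Y^*$ are each other's only closest points and neither factor $1-d\kappa$ vanishes in any direction. Necessity is clear from (2) and the positivity of (4).

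For the converse, the forms (4) are nonnegative by minimality, and hence positive definite. By (5), the quotient $(|X-Y^*|^2-d^2)/|X-X^*|^2$ then has a positive lower bound near $X^*$. It is positive and continuous on the rest of the closed set $M$, and it tends to $1$ at infinity, so its infimum is positive. The same argument applies to $D$.

## 5. An Example of Tangential Approach

The distinction between (c) and (d) is necessary: a sparse cloud can give $C=1$ on a surface which cannot slide in itself.

Let $\Phi$ be the ellipsoid $\sum_l x_l^2/r_l^2=1$ with three distinct semi-axes. Its symmetry group is finite. Let $X^*$ consist of the points $(0,\pm r_2,0)$ and $(0,0,\pm r_3)$, and translate this cloud by $\tau>0$ along the first axis.

The closest point to an exterior point arises by multiplying its $l$-th coordinate by $r_l^2/(r_l^2+\lambda)$, for some $\lambda>0$ depending on the point. So the closest points are $(\tau',\pm r_2',0)$ and $(\tau'',0,\pm r_3')$, with $\tau',\tau''\in(0,\tau)$ and $r_2',r_3'>0$. By the decomposition in Section 2, the optimal rotation maximizes $r_2r_2'R_{22}+r_3r_3'R_{33}$, and is therefore the identity.

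The next iterate is thus the translate by $(\tau'+\tau'')/2\in(0,\tau)$. This number depends continuously on $\tau$, so the run converges to $X^*$ without terminating. Its direction $s=\frac12(\mathbf e_1,\mathbf e_1,\mathbf e_1,\mathbf e_1)$ lies in $T_D$. Taking $w=s$ in (10) for even $k$ gives $\gamma=1$, and hence $C=1$.

## 6. Conclusion

At a regular minimizer, the decay constant of ICP follows from the single relation (10). Testing it with the new error direction identifies the constant, and testing it with the previous direction on the same manifold proves that the error quotients have a limit.

Section 4.1 uses nothing about rigid motions. It applies equally to alternating projections between any two closed, smooth submanifolds of a Euclidean space, at a locally closest pair satisfying (2). When $C=1$, the argument does not determine the sublinear order of convergence, which involves higher order terms of (5).
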